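# Pruned Belief Search without Contraction: A Tight ε log(1/ε) Bound on the Mean Error under Random Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering number of a partially observable Markov decision process (POMDP) can be estimated by a breadth-first search that discards every belief within distance $\epsilon$ of one already kept. Zhang, Littman, and Chen (2012) proved that this search has error $O(\epsilon)$ when all belief updates are contractions. We determine how much of this guarantee survives without that assumption. For every finite POMDP under uniformly random actions, the mean distance from the current belief to the collected set is $O(\epsilon\log(1/\epsilon))$. The constant depends on the model, but not on time or the discount factor. An eight-state POMDP attains this order along a geometric sequence of thresholds. The restriction to mean error is necessary: on a five-state POMDP, the covering number is exponentially larger than the collected set. The upper bound rests on a new convergence result. In every finite hidden Markov model, the distribution of the belief approaches a periodic sequence exponentially fast in Wasserstein distance.

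## Introduction

The covering number of the reachable belief space bounds the cost of approximate POMDP planning (Hsu, Lee, and Rong 2007). To estimate it, one must first replace an infinite set of beliefs by a finite one. Zhang, Littman, and Chen (2012) do so with *revised breadth-first search* (R-BFS), which keeps a belief only if it is more than $\epsilon$ away from all those kept so far. If every update contracts distances by a factor $\eta<1$, then every reachable belief lies within $\epsilon/(1-\eta)$ of the output. They identify this assumption as a weakness, and suggest that it always holds in an expected sense.

Strict contraction can fail even in expectation, for instance when the hidden states are permuted and the observations are uninformative. Without it, the known general bound on the mean error of approximate belief tracking grows linearly with time (McAllester and Singh 1999). Analyses that avoid this growth use conditions that make the belief forget its past, such as mixing transitions (Boyen and Koller 1998) or informative observations (Golowich, Moitra, and Rohatgi 2022).

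We show that R-BFS needs no such condition. Under random actions, its mean error is $O(\epsilon\log(1/\epsilon))$ at all times, for every fixed finite POMDP. We then give two examples that limit further improvement. In the first, the logarithm is necessary. In the second, unlikely beliefs remain at distance $\Omega(1/\log(1/\epsilon))$ from the output, and the covering number is underestimated exponentially.

The upper bound requires understanding the long-run distribution of the belief, a question going back to Blackwell (1957). Kaijser (1975) showed that this distribution can depend on the initial belief even when the hidden chain is irreducible and aperiodic. For such chains, a rank-one condition on products of the update matrices gives convergence to a unique limit (Kochman and Reeds 2006), and is necessary for uniqueness (Chigansky and van Handel 2010). We prove exponential convergence, up to a period, with no rank, irreducibility or positivity assumption. To our knowledge, this was not known.

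## Preliminaries

We consider a POMDP with finite state, action and observation spaces $S,A,Z$, transition function $T$, observation function $\Omega$, discount factor $\gamma\in(0,1)$ and initial belief $b_0$. Rewards play no role. Beliefs are row vectors, $\|\cdot\|$ is the $L^1$ norm, and logarithms are to base 2.

A *letter* is a pair $y=(a,z)$, with matrix
$$M_y(s,s')=T(s,a,s')\,\Omega(a,s',z)/|A|.$$
These matrices are nonnegative, and their sum is stochastic. For a word $w=y_1\cdots y_n$, put $M_w=M_{y_1}\cdots M_{y_n}$. Starting from a belief $b$ and choosing actions uniformly at random, the word $w$ has probability $P_b(w)=\|bM_w\|$. When this is positive, the resulting belief is $b^w=bM_w/P_b(w)$. We write $b_t$ for the random belief after $t$ steps from $b_0$, and $\mathcal R$ for the set of reachable beliefs.

Two elementary inequalities will be used throughout. For every vector $x$,
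$$\sum_{|w|=n}\|xM_w\|\le\|x\|,\tag{1}$$
with equality if $x\ge0$. For nonnegative $x,x'$ with $x\neq0$,
$$\|x\|\cdot\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le2\|x-x'\|.\tag{2}$$
If $x'=0$, then (2) holds with any belief in place of $x'/\|x'\|$.

Zhang, Littman, and Chen weight a history of length $t$ by $\gamma^t$ times its probability under random actions. After normalization, this gives the distribution
$$\omega_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{law}(b_t).$$

**Definition 1.** *For a set of beliefs $B$, the covering number $|C_B(\delta)|$ is the least number of closed balls of radius $\delta$ that cover $B$. The weighted covering number $|C^{\alpha}_{\gamma}(\delta)|$ is the least number whose union has $\omega_\gamma$-measure at least $1-\alpha$. The mean error of $B$ at time $t$ is*
$$e_t(B)=\mathbf E\,\mathrm{dist}(b_t,B).$$

The symbols $K<\infty$ and $\theta\in(0,1)$ denote constants that depend only on the matrices $M_y$. Their values may change from line to line.

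## Collecting Beliefs without Contraction

This section states our guarantees for the two search procedures of Zhang, Littman, and Chen. All proofs are in the Appendix.

### Revised Breadth-First Search

R-BFS begins by keeping $b_0$, and expands each kept belief $b$ once. In doing so, it examines each successor $b^y$ with $P_b(y)>0$, and keeps it unless an already kept belief is within distance $\epsilon$. The output is denoted $\mathcal R_\epsilon$.

By *breadth-first order* we mean that shorter histories are examined before longer ones, with ties broken arbitrarily. The upper bound does not depend on the order.

**Proposition 1.** *For every finite POMDP there is a constant $K$ such that, for every initial belief, every order of expansion and every $0<\epsilon\le1/2$,*
$$\sup_{t\ge0}e_t(\mathcal R_\epsilon)\le K\epsilon\log(1/\epsilon).$$
*Consequently, for all $\gamma,\alpha\in(0,1)$ and $\delta>0$,*
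$$\left|C^{\alpha}_{\gamma}\!\left(\delta+\frac{K\epsilon\log(1/\epsilon)}{\alpha}\right)\right|\le|C_{\mathcal R_\epsilon}(\delta)|\le|C_{\mathcal R}(\delta)|.$$

The constant must depend on the model. If the initial state moves to an absorbing state with probability $\epsilon/2$ per step and nothing is observed, then R-BFS keeps only $b_0$, and its mean error tends to 2.

The proof starts from Lemma 1, which collects two known kinds of estimate. A bound of the form (a) is due to McAllester and Singh (1999), and (b) is the equicontinuity property used by Kaijser (1975).

**Lemma 1.** *(a) For all $t$, $e_t(\mathcal R_\epsilon)\le2\epsilon t$.*

*(b) If $f$ is a real 1-Lipschitz function on beliefs, then $U^nf(b):=\sum_{|w|=n}P_b(w)f(b^w)$ is 3-Lipschitz for every $n$.*

Part (a) handles times up to $O(\log(1/\epsilon))$. The next section shows that, to accuracy $\epsilon$, no new distribution of beliefs appears afterwards.

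### Breadth-First Search

Unpruned search returns the set $\mathcal R^{depth}$ of beliefs reachable in at most $depth$ steps. The earlier analysis bounds the missing weight by $\gamma^{depth+1}$, which deteriorates as $\gamma\to1$. Proposition 2 below gives a bound independent of the discount factor:
$$\sup_t e_t(\mathcal R^{depth})\le K\theta^{depth}.$$
To see this, apply that proposition to $f=\mathrm{dist}(\cdot,\mathcal R^{depth})$, whose mean is zero at all times up to $depth$.

## The Long-Run Distribution of Beliefs

We first describe what can prevent contraction. Several beliefs may predict exactly the same observations while never sharing a hidden state.

**Definition 2.** *A frame of size $r$ is an ordered tuple of beliefs $\Phi=(v_1,\dots,v_r)$ such that, for every word $w$ including the empty word, the vectors $v_1M_w,\dots,v_rM_w$ have equal norms and pairwise disjoint supports. The common norm is denoted $P_\Phi(w)$, and the linear span of the $v_i$ is denoted $V(\Phi)$.*

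A single belief is a frame, and no frame has size above $|S|$. The defining conditions are closed, so the frames of a given size form a compact space under
$$d(\Phi,\Phi')=\sum_i\|v_i-v_i'\|.$$
If $P_\Phi(w)>0$, then $\Phi^w=(v_1^w,\dots,v_r^w)$ is again a frame. A mixture $b=\sum_i\mu_iv_i$ keeps its coefficients forever:
$$P_b(w)=P_\Phi(w),\qquad b^w=\sum_i\mu_iv_i^w.\tag{3}$$

Frames are classical counterparts of the *dark subspaces* of quantum trajectories, and we borrow two ideas from that theory. The first is the martingale argument of Maassen and Kümmerer (2006) for finding such subspaces. The second is the use of submultiplicativity to obtain an exponential rate (Benoist et al. 2019). Benoist, Pellegrini, and Szczepanek (2024) prove exponential convergence for the chain of dark subspaces of an irreducible quantum system.

A quantum state can still rotate through an irrational angle inside its subspace, so the analogue of our Proposition 2 is false there. Here, disjoint supports exclude such motion. Lemma 2 shows how they arise.

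**Lemma 2.** *Let $J$ be a nonzero nonnegative matrix with columns indexed by $S$. Suppose there are numbers $\lambda_w\ge0$, with $\sum_{|w|=n}\lambda_w=1$ for each $n$, such that*
$$\|cJM_w\|=\lambda_w\|cJ\|$$
*for all row vectors $c$ and words $w$. Then the rows of $J$ lie in $V(\Psi)$ for some frame $\Psi$.*

Let $G$ be a recurrent class of the stochastic matrix $\sum_yM_y$. Among the frames whose first member is supported in $G$, let $\mathcal F_G$ consist of those of the largest size. This set is nonempty, compact and closed under updates. Since the states of $G$ communicate, every $s\in G$ has $v_1(s)>0$ for some frame in $\mathcal F_G$.

The next lemma is a form of expected contraction that holds in every POMDP. It ignores displacements within the span of a frame, and it takes a square root before averaging. Words with $P_\Phi(w)=0$ contribute zero.

**Lemma 3.** *For every recurrent class $G$, frame $\Phi\in\mathcal F_G$ and vector $x$,*
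$$g_n(\Phi,x):=\sum_{|w|=n}\Big[P_\Phi(w)\,\mathrm{dist}\big(xM_w,V(\Phi^w)\big)\Big]^{1/2}\le K\theta^n\|x\|^{1/2}.$$

Let $\mathcal D$ be the union of the convex hulls of the frames in $\bigcup_G\mathcal F_G$. Lemma 3 has two consequences: beliefs approach $\mathcal D$, and the distribution of a frame becomes periodic.

**Lemma 4.** *For every initial belief, $\mathbf E\,\mathrm{dist}(b_n,\mathcal D)\le K\theta^n$.*

**Lemma 5.** *Put $Lf(\Phi)=\sum_yP_\Phi(y)f(\Phi^y)$. There is an integer $p\ge1$ such that, for every recurrent class $G$ and every 1-Lipschitz function $f$ on $\mathcal F_G$,*
$$\sup_{\Phi\in\mathcal F_G}|L^nf(\Phi)-L^{n'}f(\Phi)|\le K\theta^n$$
*whenever $n'\ge n$ and $n'\equiv n\pmod p$.*

Together, these lemmas give the convergence result.

**Proposition 2.** *For every finite family of nonnegative matrices $M_y$ with stochastic sum, there are $p\ge1$, $K<\infty$ and $\theta<1$ with the following property. For every initial belief and every real 1-Lipschitz function $f$ on beliefs,*
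$$|\mathbf Ef(b_t)-\mathbf Ef(b_{t'})|\le K\theta^t\qquad\text{whenever }t'\ge t\text{ and }t'\equiv t\pmod p.$$

Equivalently, along each residue class modulo $p$, the law of $b_t$ converges exponentially fast in the 1-Wasserstein distance. The limit may depend on $b_0$. Thus the beliefs produced by long random histories are distributed almost like those produced by short ones, even when the past is never forgotten.

## Lower Bounds

### The Logarithm Is Necessary

Our first POMDP tests a fixed hypothesis while keeping a fading record of recent observations. It has one action, observations $\{0,1\}$ and states $(h,\xi,z)\in\{0,1\}^3$. Initially $h$ is uniform and $\xi=z=0$. With $q=2^{-8}$, each step proceeds as follows.

- The bit $h$ does not change.
- The new bit $z$ equals $h$ with probability $2/3$, and is observed.
- Independently, $\xi$ is retained with probability $q$, and is otherwise overwritten by the new $z$.

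**Proposition 3.** *Run R-BFS on this POMDP in breadth-first order, with $\epsilon=24\cdot2^{-8n}$ for an integer $n\ge2$. For every $t\ge60n$,*
$$e_t(\mathcal R_\epsilon)\ge\frac{\epsilon\log(1/\epsilon)}{1152}.$$

In particular, the mean error under $\omega_\gamma$ is at least half this amount whenever $\gamma\ge1-1/(120n)$, because then $\gamma^{60n}\ge1/2$.

The reason is that pruning puts a floor of order $\epsilon$ under the probability that $h=1$. When $h=0$, the true posterior falls far below this floor. A burst of misleading observations then multiplies the floor by $2^j$, with probability of order $2^{-j}$. The fading record forces any nearby kept belief to have undergone the same burst. Each of logarithmically many values of $j$ therefore contributes order $\epsilon$ to the mean error. The statistic that measures these bursts is the cumulative-sum statistic of Page (1954).

### The Full Covering Number Can Be Missed

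Our second POMDP has one action and states $1,\dots,5$. States 1, 4 and 5 are absorbing. State 2 moves to each of 2, 3 and 4 with probability $1/3$. State 3 stays put with probability $1/3$, and otherwise moves to 5. States 1, 2 and 3 emit 0, and the others emit 1. The initial belief is uniform on $\{1,2\}$.

**Proposition 4.** *(a) On this POMDP, as $\epsilon\to0$,*
$$|\mathcal R_\epsilon|=O(\log(1/\epsilon)),\qquad |C_{\mathcal R}(\epsilon/2)|=\Omega(\epsilon^{-1/2}),$$
*and some reachable belief is at distance $\Omega(1/\log(1/\epsilon))$ from $\mathcal R_\epsilon$.*

*(b) For every fixed POMDP with rational probabilities and rational $b_0$, breadth-first order gives $|C_{\mathcal R}(\epsilon/2)|\le2^{O(|\mathcal R_\epsilon|)}$ as $\epsilon\to0$.*

Zhang, Littman, and Chen use $|\mathcal R_{2\delta}|$ as a direct estimate of $|C_{\mathcal R}(\delta)|$ on their larger benchmarks. Proposition 4 shows that, for fixed rational models, the worst possible underestimate is exponential. It says nothing about the accuracy on those particular benchmarks.

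## Conclusion

The contraction assumption behind R-BFS can be removed if error is averaged over random histories. For a fixed finite POMDP, the cost is a factor $\log(1/\epsilon)$, and eight states suffice to make this factor necessary. No polynomial rate in $\epsilon$ holds in general for all reachable beliefs.

Two questions remain. Our constants come from compactness, and we have no explicit bound on them in terms of the model. Also, Proposition 3 establishes tightness for the mean error only. We do not know whether the logarithm is needed to cover a fixed fraction of the weight.

## Appendix

**Proof of Lemma 1.** (a) Every successor of a kept belief is within $\epsilon$ of a kept belief. Define vectors $x_w$, each a nonnegative multiple of a kept belief, starting from $x_\emptyset=b_0$. If $x_w=\lambda b$ with $b$ kept, put $x_{wy}=\lambda P_b(y)b'$, where $b'$ is kept and $\|b'-b^y\|\le\epsilon$. If $\lambda P_b(y)=0$, put $x_{wy}=0$. Then
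$$\sum_{|w|=t}\|x_w\|=1,\qquad\sum_y\|x_{wy}-x_wM_y\|\le\epsilon\|x_w\|.$$
By (1) and induction, $\sum_{|w|=t}\|b_0M_w-x_w\|\le\epsilon t$. Now apply (2) to each term.

(b) The simplex has diameter at most 2, so after adding a constant we may assume $|f|\le1$. Put $F(x)=\|x\|f(x/\|x\|)$ for $x\ge0$, with $F(0)=0$. By (2), $F$ is 3-Lipschitz. Since $U^nf(b)=\sum_{|w|=n}F(bM_w)$, the claim follows from (1). □

**Proof of Lemma 2.** Group the nonzero columns of $J$ into classes of proportional columns. This gives $J=\sum_iu_i\psi_i$, where the $u_i$ are nonzero, pairwise non-proportional column vectors and the $\psi_i$ are beliefs with disjoint supports. We show that $(\psi_i)$ is a frame.

For $x=cJ$, the hypothesis gives equality in (1). Write $x=x^+-x^-$ for its positive and negative parts. Equality forces $x^+M_w$ and $x^-M_w$ to have disjoint supports for every $w$. Given $i\ne j$, choose $c$ with $cu_i=1$ and $cu_j=-1$. Then $\psi_i\le x^+$ and $\psi_j\le x^-$, so $\psi_iM_w$ and $\psi_jM_w$ have disjoint supports.

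The hypothesis now reads
$$\sum_i|cu_i|\,\big(\|\psi_iM_w\|-\lambda_w\big)=0\qquad\text{for all }c.$$
The functions $c\mapsto|cu_i|$ are linearly independent: at a generic point of the hyperplane $cu_i=0$, only the $i$th fails to be differentiable. Hence $\|\psi_iM_w\|=\lambda_w$ for all $i$. □

**Proof of Lemma 3.** *Step 1: reduction to pointwise convergence.* The function $g_n(\Phi,x)$ is subadditive in $x$, and scaling $x$ by $\lambda$ multiplies it by $|\lambda|^{1/2}$. It depends only on $x$ modulo $V(\Phi)$, because $V(\Phi)M_w\subseteq V(\Phi^w)$.

It is also continuous in $\Phi$. Indeed, each term is continuous where $P_\Phi(w)>0$, and is bounded by $(P_\Phi(w)\|x\|)^{1/2}$ everywhere.

Let $\Gamma_n$ be the supremum of $g_n(\Phi,x)$ over $\Phi\in\mathcal F_G$ and $\|x\|\le1$. By Cauchy–Schwarz and (1), $\Gamma_n\le1$. The properties above give $g_m(\Phi,x)\le\Gamma_m\,\mathrm{dist}(x,V(\Phi))^{1/2}$. Therefore
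$$g_{n+m}(\Phi,x)=\sum_{|w|=n}P_\Phi(w)^{1/2}g_m(\Phi^w,xM_w)\le\Gamma_m\,g_n(\Phi,x).$$
Thus $g_n$ is nonincreasing in $n$, and $\Gamma_{n+m}\le\Gamma_n\Gamma_m$.

It suffices to prove that $g_n(\Phi,\mathbf 1_s)\to0$ for every $\Phi$ and every point mass $\mathbf 1_s$. Dini's theorem then makes the convergence uniform in $\Phi$. Subadditivity gives $\Gamma_n\to0$, and submultiplicativity gives $\Gamma_n\le K\theta^n$.

*Step 2: a limiting matrix.* Fix $\Phi=(v_1,\dots,v_r)\in\mathcal F_G$ and $s\in S$. Let $J_0$ have rows $v_1,\dots,v_r,\mathbf 1_s$, and let $b$ be their average. Draw an infinite word according to $P_b$, with prefixes $w_n$, and put
$$J_n=J_0M_{w_n}/P_b(w_n).$$
The entries of $J_n$ sum to $r+1$. For any nonnegative $J$ with this sum, let $\lambda_w(J)$ be the sum of the entries of $JM_w$, divided by $r+1$. Given $w_n$, the next $|w|$ letters equal $w$ with probability $\lambda_w(J_n)$.

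By (1), $\|cJ_n\|$ is a bounded nonnegative supermartingale for every $c$, so it converges in $L^1$. Define the continuous function
$$D_{c,m}(J)=\sum_{|w|=m}\Big|\,\|cJM_w\|-\lambda_w(J)\|cJ\|\,\Big|.$$
Then
$$\mathbf ED_{c,m}(J_n)=\mathbf E\,\big|\|cJ_{n+m}\|-\|cJ_n\|\big|\longrightarrow0.$$
Let $\nu$ be a weak limit of the laws of $J_n$ along a subsequence. Every $D_{c,m}$ vanishes on the support of $\nu$. By Lemma 2, each $J$ in this support has its rows in the span of a frame.

*Step 3: maximality.* All $J_n$ lie in the compact set of nonnegative matrices with entry sum $r+1$ whose first $r$ rows have the form $\kappa\Phi'$, with $\kappa\ge0$ and $\Phi'\in\mathcal F_G$. On this set, put
$$H(J)=\big[\kappa\,\mathrm{dist}(\text{last row of }J,V(\Phi'))\big]^{1/2},$$
with $H(J)=0$ when $\kappa=0$. This function is continuous, and $\mathbf EH(J_n)=g_n(\Phi,\mathbf 1_s)$.

Take $J$ in the support of $\nu$ with $\kappa>0$, and let $\Psi$ be the frame from Step 2. Then $V(\Phi')\subseteq V(\Psi)$. The first member of $\Phi'$ is supported in $G$ and is a combination of the disjointly supported members of $\Psi$. So some member of $\Psi$ is supported in $G$, and we may list it first.

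By the maximality of $r$, the frame $\Psi$ has size at most $r$. Hence $V(\Psi)=V(\Phi')$ and $H(J)=0$. It follows that $g_n(\Phi,\mathbf 1_s)\to0$ along the subsequence, and by monotonicity along the whole sequence. □

**Proof of Lemma 4.** For any belief $b'$ and frame $\Phi$,
$$\mathrm{dist}(b',\mathrm{conv}\,\Phi)\le2\,\mathrm{dist}(b',V(\Phi)).\tag{4}$$
Indeed, take a nearest point of $V(\Phi)$. Replacing its negative coefficients by zero does not increase the distance, since supports are disjoint and $b'\ge0$. Then normalize using (2).

Suppose first that the initial belief $b$ is supported on recurrent states. For each recurrent $s$, fix a frame $\Phi_s\in\bigcup_G\mathcal F_G$ whose first member is positive at $s$. Then $\|\mathbf 1_sM_w\|\le KP_{\Phi_s}(w)$ for all $w$.

So for each word with $P_b(w)>0$, some $s$ satisfies $P_b(w)\le KP_{\Phi_s}(w)$. The distance from $bM_w$ to any linear subspace is at most $P_b(w)$. With (4), this gives
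$$P_b(w)\,\mathrm{dist}(b^w,\mathcal D)\le2\,\mathrm{dist}(bM_w,V(\Phi_s^w))\le K\big[P_{\Phi_s}(w)\,\mathrm{dist}(bM_w,V(\Phi_s^w))\big]^{1/2}.$$
Summing over $|w|=n$ gives at most $K\sum_sg_n(\Phi_s,b)\le K\theta^n$.

For a general initial belief, put $m=\lfloor n/2\rfloor$. The expected mass of $b_m$ on transient states equals the probability that the hidden chain is in a transient state at time $m$, which is at most $K\theta^m$. The belief $b_m$ is within twice its transient mass of a belief supported on recurrent states. Apply Lemma 1(b) to $\mathrm{dist}(\cdot,\mathcal D)$, and use the first case for the remaining $n-m$ steps. □

**Proof of Lemma 5.** For a complex function $f$ on $\mathcal F_G$, let $[f]$ be the supremum of $|f(\Phi)-f(\Phi')|/d(\Phi,\Phi')^{1/2}$ over distinct frames. We first prove that, for all $n$,
$$[L^nf]\le K\theta^n[f]+K\|f\|_\infty.\tag{5}$$

*Step 1: matching the updates.* Let $\Phi=(v_i)$ and $\Phi'=(v_i')$ be at distance $\Delta$. Call a word $w$ of length $n$ *good* if it has positive probability under both frames and $d(\Phi^w,\Phi'^w)\le1$.

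By (1), $\sum_w|P_\Phi(w)-P_{\Phi'}(w)|\le\Delta$. By (1) and (2), the sum of $P_\Phi(w)d(\Phi^w,\Phi'^w)$ over words possible under both frames is at most $2\Delta$. So the words that are not good have $P_\Phi$-probability at most $3\Delta$. With $m_w=\min\{P_\Phi(w),P_{\Phi'}(w)\}$, we obtain
$$\sum_{w\text{ good}}m_w\ge1-4\Delta.\tag{6}$$

*Step 2: nearby spans give nearby frames.* Fix a good word, and write $\Phi^w=(\psi_i)$ and $\Phi'^w=(\psi_i')$. Let $\rho_i=\mathrm{dist}(\psi_i',V(\Phi^w))$, attained at $\sum_jc_j\psi_j$.

For $j\ne i$, the belief $\psi_i'$ vanishes on $\mathrm{supp}\,\psi_j\cap\mathrm{supp}\,\psi_j'$. The belief $\psi_j$ gives this set mass at least $1/2$, because $\|\psi_j-\psi_j'\|\le1$. These sets are disjoint, so $\sum_{j\ne i}|c_j|\le2\rho_i$.

It follows that $\|\psi_i'-c_i\psi_i\|\le3\rho_i$. Comparing coordinate sums gives $|1-c_i|\le3\rho_i$. Hence
$$\|\psi_i'-\psi_i\|\le6\rho_i=\frac{6\,\mathrm{dist}\big((v_i'-v_i)M_w,V(\Phi^w)\big)}{P_{\Phi'}(w)}.$$
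Since $m_w\le(P_\Phi(w)P_{\Phi'}(w))^{1/2}$, Lemma 3 yields
$$\sum_{w\text{ good}}m_w\,d(\Phi^w,\Phi'^w)^{1/2}\le\sqrt6\sum_ig_n(\Phi,v_i'-v_i)\le K\theta^n\Delta^{1/2}.$$
Combining this with (6),
$$|L^nf(\Phi)-L^nf(\Phi')|\le K\theta^n[f]\Delta^{1/2}+8\Delta\|f\|_\infty.$$
As $\Delta\le2|S|$, this proves (5).

*Step 3: periodicity.* We use the following form of the theorem of Ionescu Tulcea and Marinescu (1950; see also Norman 1972, Chapter 3). Suppose that a Markov operator $L$ on a compact metric space satisfies (5). On the space of functions with finite norm $\|f\|_\infty+[f]$, it then has only finitely many eigenvalues $\zeta_j$ of modulus one. Moreover, there are bounded operators $\Pi_j$ such that $L^n-\sum_j\zeta_j^n\Pi_j$ decays exponentially in operator norm.

Each such eigenvalue $\zeta$ is a root of unity. To see this, take $Lf=\zeta f$ with $\|f\|_\infty=1$, and let $X=\{\Phi:|f(\Phi)|=1\}$. For $\Phi\in X$, the number $\zeta f(\Phi)$ has modulus one and is an average of the values $f(\Phi^y)$ in the unit disc. Therefore $f(\Phi^y)=\zeta f(\Phi)$ whenever $P_\Phi(y)>0$.

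Thus $X$ is nonempty, compact and closed under updates, and the proof of (5) applies on $X$. There, every power $f^k$ is an eigenfunction with eigenvalue $\zeta^k$. The theorem allows only finitely many such eigenvalues, so $\zeta$ has finite order.

Let $p$ be a common multiple of these orders over all recurrent classes. The sums $\sum_j\zeta_j^n\Pi_j$ then agree at $n$ and $n'$. After subtraction of a constant, 1-Lipschitz functions have uniformly bounded norm, and the lemma follows. □

**Proof of Proposition 2.** Take $p$ from Lemma 5. Put $n=\lfloor t/2\rfloor$ and $\varphi=U^{t-n}f-U^{t'-n}f$. By Lemma 1(b), $\varphi$ is 6-Lipschitz.

Let $b=\sum_i\mu_iv_i\in\mathcal D$, with $\Phi=(v_i)\in\mathcal F_G$. The function $f_\mu(\psi_1,\dots,\psi_r)=f(\sum_i\mu_i\psi_i)$ is 1-Lipschitz on $\mathcal F_G$. By (3), $U^mf(b)=L^mf_\mu(\Phi)$ for every $m$. Lemma 5 therefore gives $|\varphi|\le K\theta^{t-n}$ on $\mathcal D$. Hence
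$$|\mathbf Ef(b_t)-\mathbf Ef(b_{t'})|=|\mathbf E\varphi(b_n)|\le K\theta^{t-n}+6\,\mathbf E\,\mathrm{dist}(b_n,\mathcal D),$$
and Lemma 4 completes the proof. □

**Proof of Proposition 1.** Take $p$ and $\theta$ from Proposition 2, and put $t_0=\lceil\log(1/\epsilon)/\log(1/\theta)\rceil$. For $t<t_0+p$, use Lemma 1(a). For larger $t$, choose $t_1\in[t_0,t_0+p)$ congruent to $t$ modulo $p$. Since $\mathrm{dist}(\cdot,\mathcal R_\epsilon)$ is 1-Lipschitz,
$$e_t(\mathcal R_\epsilon)\le e_{t_1}(\mathcal R_\epsilon)+K\theta^{t_1}\le2\epsilon(t_0+p)+K\epsilon.$$
This proves the first claim.

By Markov's inequality, beliefs of total $\omega_\gamma$-measure at least $1-\alpha$ lie within $K\epsilon\log(1/\epsilon)/\alpha$ of $\mathcal R_\epsilon$. Enlarging the balls of a $\delta$-cover of $\mathcal R_\epsilon$ by this amount covers them. The last inequality follows from $\mathcal R_\epsilon\subseteq\mathcal R$. □

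**Proof of Proposition 3.** *Step 1: distances.* For a binary word $w=z_1\cdots z_t$, let its *level* $\sigma(w)$ be the number of ones minus the number of zeros. When referring to the last symbols of a short word, we pad it on the left with zeros. Every word has positive probability. Given $w$, the bit $z$ is known, and $h$ and $\xi$ are independent with respective means
$$\pi(\sigma(w))=\frac{2^{\sigma(w)}}{1+2^{\sigma(w)}},\qquad x(w)=(1-q)\sum_{j\ge0}q^jz_{t-j}.$$

For two words, write $\Delta\pi$ and $\Delta x$ for the differences of these means. The distance between their beliefs is at least $2\max\{|\Delta\pi|,|\Delta x|\}$. If their last symbols agree, it is at most $2|\Delta\pi|+2|\Delta x|$. If their last $k$ symbols agree, then $|\Delta x|\le q^k$. Otherwise, $|\Delta x|\ge(1-2q)q^{k-1}$. Also,
$$\pi(\sigma+1)-\pi(\sigma)=\frac{2^\sigma}{(1+2^\sigma)(1+2^{\sigma+1})},$$
which is nondecreasing over integers $\sigma\le0$.

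Put $\ell=8n-4$ and $u=2^{-\ell}=16q^n$, so that $\epsilon=3u/2$. We obtain three facts about the corresponding beliefs.

1. Words that differ in their last $n$ symbols are at distance at least $508q^n>\epsilon$.
2. Words with distinct levels, the smaller of which lies in $[-\ell,0]$, are at distance at least $2u/((1+u)(1+2u))>\epsilon$.
3. Words with levels $-\ell$ and $-\ell-1$ and the same last $n$ symbols are at distance at most $u+2q^n<\epsilon$.

*Step 2: the floor.* Label each kept belief by the word along which it was generated. Every prefix of a kept word is kept. We claim that every kept word has level at least $-\ell$.

Otherwise, let $w$ be the first kept word with a lower level. Then $\sigma(w)=-\ell-1$ and $|w|>n$. Write $w=w'v$ with $|v|=n$, and put $j=-\sigma(w')-1$. Since $-\ell\le\sigma(w')\le-\ell-1+n$, we have $0\le j<\ell$. Also, $j<|w'|$.

The word $w^*=0^jv$ is therefore shorter than $w$ and has level $-\ell$. All its prefixes have levels in $[-\ell,0]$. This is clear along $0^j$. Along $v$, its levels exceed the corresponding levels of $w$ by one, and so lie in $[-\ell,-\ell+n]$.

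We show by induction on $i\le|w^*|$ that some kept word of length at most $i$ has the same level and last $n$ symbols as the length-$i$ prefix of $w^*$. The empty word handles $i=0$.

Given such a word for $i<|w^*|$, extend it by the next symbol of $w^*$. The extension has the required level and last $n$ symbols. It has length at most $i+1<|w|$, so it is examined before $w$. If it is kept, we are done. Otherwise it is within $\epsilon$ of an earlier kept word, which has length at most $i+1$ and level at least $-\ell$. By facts 1 and 2, that word has the same level and last $n$ symbols. This completes the induction.

Thus a word of level $-\ell$ ending in $v$ is kept before $w$ is examined. By fact 3, $w$ is discarded, a contradiction.

*Step 3: distance to the kept set.* Put $m=\lfloor n/2\rfloor$. For a word $w$ of length $t$, let $W\in[0,m]$ be the largest level of a suffix of length at most $m$, including the empty suffix. We claim that
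$$\sigma(w)\le-\ell-2\quad\Longrightarrow\quad\mathrm{dist}(b_0^w,\mathcal R_\epsilon)\ge u2^W/2.\tag{7}$$

Let $\tilde w$ be kept. If its last $m$ symbols differ from those of $w$, the distance is at least $q^{m-1}\ge u2^m$.

If they agree, then $\sigma(\tilde w)\ge W-\ell$. Indeed, removing the maximizing suffix from $\tilde w$ leaves a kept word, to which Step 2 applies. If that suffix extends into the zero padding, we have $\sigma(\tilde w)\ge W$ directly. Since $u2^W\le1$, it follows that $\pi(\sigma(\tilde w))\ge u2^W/2$. On the other hand, $\pi(\sigma(w))\le u/4$. So the distance is at least $u2^W-u/2\ge u2^W/2$, proving (7).

*Step 4: averaging.* Write $\mathbf P_h$ and $\mathbf E_h$ for probability and expectation given $h$. Read the last $m$ symbols backwards. At the first time their level reaches $j\ge1$, the likelihood ratio of $h=1$ to $h=0$ is $2^j$. Hence $\mathbf P_0(W\ge j)=2^{-j}\mathbf P_1(W\ge j)$, and
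$$\mathbf E_02^W=1+\sum_{j\ge1}2^{j-1}\mathbf P_0(W\ge j)=1+\tfrac12\mathbf E_1W\ge1+\frac m6\ge\frac n{12}.$$

The first $N=t-m\ge54n$ symbols are independent of $W$ under $\mathbf P_0$. Their level has mean $-N/3$ and variance at most $N$. By Chebyshev's inequality, it is at most $-N/6\le-9n$ with probability at least $1-36/N\ge1/2$. On this event, $\sigma(w)\le-9n+m\le-\ell-2$.

Since $h=0$ with probability $1/2$, (7) gives
$$e_t(\mathcal R_\epsilon)\ge\frac12\cdot\frac12\cdot\frac u2\cdot\frac n{12}=\frac{\epsilon n}{144}.$$
Finally, $\log(1/\epsilon)\le8n$. □

**Proof of Proposition 4.** (a) After the observations $0^n$, the belief is proportional to $(1,3^{-n},n3^{-n},0,0)$. After $0^n1$, it is
$$\beta_n=\frac{(0,0,0,1,2n)}{2n+1},$$
and it never changes again.

The beliefs after $0^n$ and $0^{n+1}$ are at distance $O((n+1)3^{-n})$. So R-BFS follows the run of zeros for at most $n_0=O(\log(1/\epsilon))$ steps, and keeps at most $2(n_0+1)$ beliefs. In particular, it keeps no $\beta_n$ with $n>n_0$. For all sufficiently large $n$, the belief $\beta_n$ is then at distance at least $1/(2n_0+1)$ from $\mathcal R_\epsilon$.

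The $\beta_n$ lie in order on a segment, with consecutive distances $4/((2n+1)(2n+3))$. The first $\Omega(\epsilon^{-1/2})$ of them are thus pairwise more than $\epsilon$ apart. They require distinct balls of radius $\epsilon/2$.

(b) The claim is immediate if $\mathcal R$ is finite. Otherwise $|\mathcal R^t|\ge t+1$ for every depth $t$, since a depth that adds no belief ends the growth.

Let $Q\ge2$ be a common denominator of the entries of $b_0$ and all $M_y$. A belief at depth at most $t$ has coordinates with denominator at most $Q^{t+1}$. Distinct such beliefs are therefore at distance at least $Q^{-2t-2}$.

If $\epsilon<Q^{-2t-2}$, breadth-first R-BFS discards only exact duplicates through depth $t$, so $\mathcal R^t\subseteq\mathcal R_\epsilon$. Hence $|\mathcal R_\epsilon|=\Omega(\log(1/\epsilon))$. The whole simplex has an $\epsilon/2$-cover of size $O(\epsilon^{-|S|})$, which proves the claim. □
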